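# Exact recovery of community histories from a summation network

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the two-community dynamic stochastic blockmodel when only the sum of its $T\to\infty$ adjacency matrices is observed. Each of the $n$ nodes switches community with a fixed probability $\epsilon\in(0,1/2)$ per step. The edge probabilities $q<p$ are bounded away from 1, and all parameters are known. We prove that the sharp threshold for recovering all $T$ partitions exactly and in order, up to renaming the communities and reversing time, is
$$\min\{1,4\epsilon\}\,\frac{n(p-q)^2}{4T\,[p(1-p)+q(1-q)]}=\log(nT).$$
For constant $p$ and $q$, one summed network therefore determines a history of length of order $n/\log n$. If the initial community proportions are fixed and unequal, a spectral algorithm attains the threshold in polynomial time with no further restriction on $T$. If they are equal, we attain it in polynomial time for $T\le n^{2/3-\gamma}$, with any fixed $\gamma>0$, and by exhaustive search otherwise.

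## I. INTRODUCTION

Given graphs $G^1,\dots,G^T$ on a common set of $n$ nodes, the simplest way to combine them is to add their adjacency matrices. The resulting *summation network* records how often each pair interacted, but not when. If the communities never change, summing strengthens the signal. If they do change, it superimposes $T$ different partitions and appears to destroy their order.

[Wang and Zhang] proposed to salvage part of this information. They form the projector $VV^\top$ onto the leading eigenvectors of the summation network and use its entries to find the *core*, the nodes that did not switch. They then label the other nodes by a sign iteration. They left the analysis of changing memberships open, and in their experiments the community structure fades as the window grows.

We ask how much of the past the summation network retains. For two communities and a fixed switching probability, it retains everything above a sharp threshold: the label of every node at every time, and hence the core of every time window. This remains true long after the last partition has decorrelated from the first.

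The first part of our work proves that recovery is possible above the threshold. The main observation is that the order of the layers is stored in the *inverse* of the summation network. Applied to one partition, the inverse returns a linear combination of that partition and its two neighbors in time. The history can therefore be replayed from any two consecutive partitions. When the initial communities are unbalanced, the row sums of $VV^\top$ supply the starting point.

The second part finds a starting point efficiently in the balanced case, for $T$ almost as large as $n^{2/3}$. General methods for binary matrix factorization and source separation stop near $T=\sqrt n$. The third part proves the matching lower bound.

### A. Notations and Definitions

**Definition 1.** Fix $\epsilon\in(0,1/2)$, $\beta\in[0,1)$ and $p_0<1$. Independently for each node $i\in[n]$, draw $c_i^1\in\{\pm1\}$ with mean $\beta$. Obtain $c_i^{t+1}$ by flipping $c_i^t$ with probability $\epsilon$, independently of the past. Given the labels, the edges $A^{(t)}_{ij}$ for $i<j$ and $t\in[T]$ are independent Bernoulli variables, with parameter $p$ if $c_i^t=c_j^t$ and $q$ otherwise. We observe only the symmetric matrix
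$$S=A^{(1)}+\dots+A^{(T)}.$$
The numbers $0\le q<p\le p_0$ and $T$ may depend on $n$, and $T\to\infty$ as $n\to\infty$. All parameters are known.

The *history* is the $n\times T$ matrix $X=(c_i^t)$. Its columns $c^t$ are the partitions, and its rows $x_i$ are the trajectories of the nodes. The law of $S$ given $X$ is unchanged if we negate $X$ or reverse the order of its columns.

**Definition 2.** Two histories are *equivalent* if they are equal up to negation and reversal. An estimator achieves *exact recovery* if it outputs a history equivalent to $X$ with high probability (w.h.p.), that is, with probability tending to 1.

Put $\Delta=p-q$, $\eta=1-2\epsilon$, $\mu=(1+\eta)/(1-\eta)$, and
$$\lambda=\frac{n\Delta^2}{4T\,[p(1-p)+q(1-q)]},\qquad \kappa=\min\{1,4\epsilon\}.$$
The letter $C$ denotes a positive constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_n=\|v\|/\sqrt n$. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$. The off-diagonal part of $Q$ is $Q^\circ$, and $X_J$ consists of the rows of $X$ indexed by $J$.

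A trajectory $x$ satisfies $\mathbb E xx^\top=\Sigma:=(\eta^{|s-t|})_{s,t}$ and $\mathbb Ex=\beta\Sigma e_1$. With the conventions $e_0=\eta e_1$ and $e_{T+1}=\eta e_T$, direct multiplication gives
$$(1-\eta^2)\Sigma^{-1}e_t=(1+\eta^2)e_t-\eta(e_{t-1}+e_{t+1}).\tag{1}$$
Both $\Sigma$ and $\Sigma^{-1}$ have absolute row sums at most $\mu$, so their spectra lie in $[1/\mu,\mu]$.

Let $Y_{ij}=(2S_{ij}-T(p+q))/\Delta$ for $i\ne j$, and $Y_{ii}=T$. Then
$$Y=XX^\top+W,$$
where $W_{ii}=0$ and $W_{ij}=\sum_tW_{ij}^t$. Given $X$, the summands for $i<j$ are independent and centered. Since $\Delta\le p\le p_0$, we have $\lambda\le Cn\Delta/T$. For some deterministic $\theta\in[-1,1]$,
$$\operatorname{Var}(W_{ij}\mid X)=\frac n{2\lambda}\Big(1+\theta\frac{\langle x_i,x_j\rangle}T\Big),\qquad |W^t_{ij}|\le\frac2\Delta\le\frac{Cn}{\lambda T},\qquad T\le\frac{Cn}\lambda.\tag{2}$$

### B. Proposed approach

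Let $V\Lambda V^\top$ be the part of $Y$ belonging to its $T$ largest eigenvalues. Set
$$\hat P=VV^\top,\qquad G=nV\Lambda^{-1}V^\top,$$
and let $P$ be the projector onto the column space of $X$. Our first routine is the sign iteration of [Wang and Zhang], run with $T$ eigenvectors and without their column stochastization. We take $\operatorname{sign}(0)=1$.

**Algorithm 1** Clean$(v)$

1. $v\leftarrow\operatorname{sign}(v)$
2. Repeat $\lceil\log_2n\rceil$ times: $v\leftarrow\operatorname{sign}(\hat Pv)$

**Output:** $v$

We will show that $GX\approx X\Sigma^{-1}$. By (1), the map
$$F(u,v)=\eta^{-1}\big[(1+\eta^2)v-(1-\eta^2)Gv\big]-u$$
then sends $(c^{t-1},c^t)$ approximately to $c^{t+1}$. Cleaning after each step keeps the errors from accumulating.

**Algorithm 2** Replay$(u,v)$

**Input:** estimates $u,v$ of two consecutive partitions

1. $u\leftarrow$ Clean$(u)$ and $v\leftarrow$ Clean$(v)$. Start the list $(u,v)$.
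2. Let $u',v'$ be the last two entries of the list, and let $y=F(u',v')$.
3. If $\|y\|_n\ge(1+\eta)/2$ and the list has fewer than $T$ entries, append Clean$(y)$ and return to step 2.
4. Reverse the list, run the loop in steps 2–3 again, and reverse the list back.

**Output:** the list

A last step decodes each label from a short window of linear statistics. It determines the constant $\kappa$, because the hardest error to rule out is either one wrong label or the interchange of two consecutive labels.

## II. RELATED WORK

Blockmodels with Markovian memberships were studied by [Yang et al., 2011] and [Matias and Miele, 2017]. [Ghasemian et al., 2016] predicted their detectability threshold. These works observe the individual layers. [Han et al., 2015] and [Taylor et al., 2016] analyze summation when the memberships are constant. [Vallès-Català et al., 2016] fit multilayer blockmodels to aggregated networks, without a recovery threshold.

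For fixed $T$, the matrix $S$ is a weighted blockmodel with $2^T$ types, close to the setting of [Abbe and Sandon, 2015]. We follow their scheme of rough recovery followed by a test for each node. Here, however, the number of types can be almost exponential in $n$.

Our problem is also a noisy binary matrix factorization. [Kueng and Tropp, 2021] recover sign factors in polynomial time from a noiseless matrix. Their deterministic condition forces the rank to be at most about $\sqrt{2n}$, and they pose robustness to noise as an open problem. For independent component analysis in dimension $T$, [Auddy and Yuan, 2023] give an efficient method with about $T^2$ samples and a matching low-degree lower bound. [Barbier et al., 2024] compute the mutual information of symmetric factorization with i.i.d. entries at rank $o(\sqrt{\log n})$. Our algorithms tolerate noise and pass rank $\sqrt n$. They rely on the Markov dependence between the factors, so they do not apply to general factors.

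Several ingredients come from elsewhere:

- Algorithm 1 is also the projection rule for associative memories [Personnaz et al., 1985], and $F$ is a three-term recurrence of Lanczos type.
- Proposition 9(ii) is in the spirit of [Odlyzko, 1988] and [Friedgut et al., 2002].
- The constant $\kappa$ is a squared minimum distance, as for channels with intersymbol interference [Forney, 1972].
- Section V uses the constant modulus idea of [van der Veen and Paulraj, 1996], the three-view method of [Anandkumar et al., 2012], and Gaussian rounding with spectral truncation as in [Schramm and Steurer, 2017].

## III. OUTLINE OF WORK

Section IV states the results and proves the upper bounds, apart from the efficient initialization for balanced communities. That initialization is the subject of Section V. Section VI proves the lower bound.

## IV. RECOVERING THE HISTORY

Throughout, we work in the model of Definition 1.

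**Theorem 3.**

i. If $\liminf \kappa\lambda/\log(nT)>1$, then exact recovery from $S$ is possible.

ii. If $\limsup\kappa\lambda/\log(nT)<1$, then every estimator outputs a history equivalent to $X$ with probability tending to 0.

**Theorem 4.** Suppose $\liminf \kappa\lambda/\log(nT)>1$.

i. If $\beta>0$, a polynomial-time algorithm outputs $X$ itself w.h.p., including the direction of time.

ii. If $\beta=0$ and $T\le n^{2/3-\gamma}$ for a fixed $\gamma>0$, a randomized polynomial-time algorithm achieves exact recovery.

Time is counted in real arithmetic operations and eigendecompositions. The algorithms may depend on the margin by which the $\liminf$ exceeds 1. In part (ii), the degree of the polynomial depends on the fixed parameters.

**Corollary 5.** Let $p,q$ be constant, fix $\alpha\in(0,1)$, and put
$$T^*=\frac{\kappa(p-q)^2}{8[p(1-p)+q(1-q)]}\cdot\frac n{\log n}.$$
Exact recovery is possible if $T\le(1-\alpha)T^*$, in polynomial time when $\beta>0$. It is impossible if $T\ge(1+\alpha)T^*$.

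*Proof of corollary.* We have $\kappa\lambda=2(T^*/T)\log n$ and $\log(nT^*)=(2+o(1))\log n$. Apply Theorems 3 and 4. ∎

### A. Spectral estimates

**Lemma 6.** Let $x$ be a trajectory.

i. For unit vectors $a$, $\Pr(|\langle a,x\rangle|>s)\le2e^{-s^2/C}$.

ii. There is a constant $\nu>0$ such that $\nu\|Q^\circ\|_F^2\le\operatorname{Var}(x^\top Qx)\le C\|Q^\circ\|_F^2$ for all symmetric $Q$.

*Proof.* The law of $xx^\top$ does not depend on $\beta$, so take $\beta=0$. The variables $x(1)$ and $x(t)-\eta x(t-1)$ are martingale differences bounded by 2. In terms of them, $\langle a,x\rangle$ has a coefficient vector of norm at most $1/(1-\eta)$. Azuma's inequality gives (i).

For $s<t$, the product $x(s)x(t)$ is a product of independent signs of mean $\eta$, indexed by $[s,t)$. Its covariance with $x(s')x(t')$ vanishes if the two intervals are disjoint. Otherwise it lies in $[0,\eta^{|s-s'|+|t-t'|}]$. This covariance matrix has bounded row sums, which gives the upper bound in (ii).

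For the lower bound we use the Hubbard–Stratonovich transformation. Let $K$ be the tridiagonal matrix with diagonal $2\operatorname{artanh}\eta$ and off-diagonal $\operatorname{artanh}\eta$. It is positive definite, and the law of $x$ is proportional to $\exp(x^\top Kx/2)$. Draw $h\sim N(Kx,K)$. Given $h$, the law of $x$ is proportional to $e^{\langle h,x\rangle}$, so its coordinates are independent. Hence
$$\operatorname{Var}(x^\top Qx\mid h)\ge4\sum_{s<t}Q_{st}^2\operatorname{sech}^2(h_s)\operatorname{sech}^2(h_t).$$
Take expectations and use $\mathbb Eh_t^2\le C$. ∎

We use two standard concentration results.

- For $k$ i.i.d. rows satisfying Lemma 6(i), with probability at least $1-2e^{-s}$ the empirical second moment matrix is within $C(\sqrt{(T+s)/k}+(T+s)/k)$ of $\Sigma$ [Vershynin, 2012, Remark 5.40].
- Consider a symmetric $n\times n$ matrix with independent centered entries bounded by $K$, whose variances sum to at most $\sigma^2$ in each row. Its norm exceeds $C\sigma+s$ with probability at most $ne^{-s^2/(CK^2)}$ [Bandeira and van Handel, 2016, Remark 3.13].

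**Lemma 7.** Suppose $\lambda\ge(\log n)/C$. The following hold w.h.p.

a. $\|X^\top X/n-\Sigma\|\le C\lambda^{-1/2}$, and $\|X_J\|^2\le C(T+|J|\log(en/|J|))$ for all nonempty $J\subseteq[n]$.

b. The spectrum of $\Lambda/n$ lies in $[1/(2\mu),2\mu]$. Also $\|\hat P-P\|\le C\lambda^{-1/2}$ and $\|GX-X\Sigma^{-1}\|\le C\sqrt{n/\lambda}$.

c. $\|X^\top GX/n-I\|\le C/\lambda$.

*Proof.* For (a), apply the first concentration result with $s=T$ and use (2). Then apply it to each $J$ with $s=2|J|\log(en/|J|)$ and take a union bound.

By (2), the second result applies to $W$ with $\sigma^2=n^2/\lambda$ and $K=Cn/\lambda$. It gives $\|W\|\le Cn/\sqrt\lambda$. The first two claims of (b) follow from the Weyl and Davis–Kahan inequalities. Since $GY=n\hat P$,
$$GX\,(X^\top X/n)=\hat PX-GWX/n=X+O(\sqrt{n/\lambda}).$$
Together with (a), this gives the third claim.

For (c), condition on $X$ and fix a unit vector $a$. Then $u=Xa$ satisfies $\|u\|^2\le Cn$ and $\|u\|_\infty^2\le T$. Thus $u^\top Wu$ has variance at most $Cn^3/\lambda$, and its independent summands are bounded by $Cn/\lambda$. Bernstein's inequality and a net of size $9^T$ give
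$$\|X^\top WX\|\le C\big(\sqrt{n^3T/\lambda}+nT/\lambda\big)\le Cn^2/\lambda .$$
Therefore $\|\hat PW\hat P\|\le\|PWP\|+2\|W\|\|\hat P-P\|\le Cn/\lambda$. The square matrix $M=\Lambda^{-1/2}V^\top X$ satisfies
$$MM^\top=I-\Lambda^{-1/2}V^\top WV\Lambda^{-1/2}=I+O(1/\lambda),$$
and $M^\top M=X^\top GX/n$ has the same spectrum. ∎

For the rest of this section and in Section V, we assume $\lambda\ge(\log n)/C$. In particular, $T=o(n)$.

### B. Replaying the history

A *rough history* is a sign matrix whose columns are all within $C\lambda^{-1/2}$, in $\|\cdot\|_n$, of the corresponding columns of one history equivalent to $X$. A *seed* is a pair $(u,v)$ such that
$$\|u-sc^t\|_n\le\delta_0,\qquad\|v-sc^{t'}\|_n\le\delta_0$$
for some $s=\pm1$ and $|t-t'|=1$. The constant $\delta_0$ is fixed by the next proposition.

**Proposition 8.** There is a constant $\delta_0>0$ such that the following holds w.h.p. For every $t$ and $s=\pm1$, Algorithm 1 maps each vector within $\delta_0$ of $sc^t$ to a vector within $C\lambda^{-1/2}$ of $sc^t$. Algorithm 2 maps every seed to a rough history.

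*Proof.* Take $s=1$, as the other sign is identical. For any $v$, we have $\|\operatorname{sign}(v)-c^t\|_n\le2\|v-c^t\|_n$.

Let $v$ be a sign vector with $\|v-c^t\|_n\le2\delta_0$. Then $v-c^t$ is supported on a set $J$ of size at most $\delta_0^2n$. By Lemma 7(a), for small enough $\delta_0$,
$$\|P(v-c^t)\|_n\le Cn^{-1/2}\|X_J\|\,\|v-c^t\|_n\le\tfrac14\|v-c^t\|_n .$$
It follows that
$$\|\operatorname{sign}(\hat Pv)-c^t\|_n\le\tfrac12\|v-c^t\|_n+C\lambda^{-1/2}.$$
Iterating proves the first claim, since $\lambda\le Cn$.

Set $c^0=\eta c^1$ and $c^{T+1}=\eta c^T$. By (1) and Lemma 7(b),
$$\|F(c^{t\mp1},c^t)-c^{t\pm1}\|_n\le C\lambda^{-1/2}\qquad(t\in[T]).\tag{3}$$
The map $F$ is $C$-Lipschitz. Applied to two cleaned consecutive partitions, it therefore returns the next one with error $o(1)$. Cleaning restores the error bound of the first claim, with the same constant at every step. Inside the time range, $\|y\|_n=1+o(1)$. On stepping past either end, $\|y\|_n=\eta+o(1)$. So each loop stops at the correct place. ∎

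### C. Finding a seed

For a constant $\delta_1>0$, say that a pair of sign vectors $(u,v)$ *passes the test* if
$$\|u-\hat Pu\|_n\le\delta_1,\qquad\|v-\hat Pv\|_n\le\delta_1,\qquad|\langle u,v\rangle/n-\eta|\le\delta_1 .$$

**Proposition 9.** For small enough $\delta_1$, the following hold w.h.p.

i. If $\beta>0$ and $v=\mathrm{Clean}(\hat P\mathbf 1)$, then $(v,F(\eta v,v))$ is within $o(1)$ of $(c^1,c^2)$.

ii. Every pair that passes the test is a seed. The pair $(c^1,c^2)$ passes, and so does the cleaned version of every seed.

*Proof.* We have $\mathbb E\|X^\top\mathbf 1/n-\beta\Sigma e_1\|^2\le T/n\to0$. Hence, in $\|\cdot\|_n$,
$$\hat P\mathbf 1=X(X^\top X)^{-1}X^\top\mathbf 1+o(1)=\beta c^1+o(1).$$
Cleaning is invariant under positive scaling, so (i) follows from Proposition 8 and (3).

The second sentence of (ii) follows from Lemma 7 and Proposition 8. For the first, let $v$ be a sign vector with $\|v-\hat Pv\|_n\le\delta_1$. Write $Pv=Xa$, where $\|a\|\le C$. With $\varphi(y)=\big||y|-1\big|$, we have $n^{-1}\sum_i\varphi(\langle a,x_i\rangle)\le2\delta_1$.

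Since $\varphi$ is 1-Lipschitz, symmetrization and the contraction principle give
$$\mathbb E\sup_{\|a\|\le C}\Big|\frac1n\sum_i\varphi(\langle a,x_i\rangle)-\mathbb E\varphi(\langle a,x\rangle)\Big|\le C\sqrt{T/n}\to0.$$
So for a fresh trajectory $x$, the variable $y=\langle a,x\rangle$ satisfies $\mathbb E\varphi(y)\le3\delta_1$. By Cauchy–Schwarz and Lemma 6(i),
$$\mathbb E(y^2-1)^2\le(\mathbb E\varphi(y))^{1/2}\big(\mathbb E\varphi(y)^3(|y|+1)^4\big)^{1/2}\le C\delta_1^{1/2}.$$
Thus $a^\top\Sigma a=1+O(\delta_1^{1/4})$. Lemma 6(ii) with $Q=aa^\top$ gives
$$\|a\|^2\big(\|a\|^2-\max_ta_t^2\big)\le\sum_{s\ne t}a_s^2a_t^2\le C\delta_1^{1/2}.$$
Hence $a$ is within $C\delta_1^{1/4}$ of some $\pm e_t$, and $v$ is within $C\delta_1^{1/4}$ of $\pm c^t$. The same argument applies to $u$.

Finally, $\langle c^s,c^t\rangle/n=\eta^{|s-t|}+o(1)$ uniformly in $s,t$. For small $\delta_1$, the third condition of the test therefore forces equal signs and consecutive times. ∎

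### D. From a rough history to the exact one

For $t\in[T]$ and an integer $L$, let $I=[t-L,t+L]\cap[T]$ and $\Gamma=((\Sigma^{-1})_{II})^{-1}$.

**Lemma 10.** For every $\alpha>0$ there is an $L$, independent of $T$ and $t$, such that $d^\top\Gamma d\ge(1-\alpha)\kappa$ for all $d\in\{0,\pm1\}^I$ with $d_t\neq0$.

*Proof.* Let $(g_s)_{s\in\mathbb Z}$ be the Gaussian Markov chain with covariance $\eta^{|s-s'|}$. We first show that $\operatorname{Var}\langle d,g\rangle\ge\kappa$ for every nonzero finitely supported $d$ with entries in $\{0,\pm1\}$.

If the support is one point, the variance is 1. If it is two adjacent points, the variance is at least $2-2\eta=4\epsilon$. Otherwise, condition on all coordinates strictly between the extreme points of the support. This leaves variance $2(1-\eta^2)\ge4\epsilon$.

Now $d^\top\Gamma d$ is the variance of $\langle d,g\rangle$ given $g_{[T]\setminus I}$. Since $d^\top\Gamma d\ge\|d\|^2/\mu$, we may assume that $d$ has at most $\mu$ nonzero entries. For large $L$, there are integers $s_-\in[t-L,t)$ and $s_+\in(t,t+L]$ at distance at least $L/C$ from the support of $d$. Conditioning on all coordinates outside $(s_-,s_+)$ can only lower the variance. What remains is
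$$\operatorname{Var}(\langle d',g\rangle\mid g_{s_-},g_{s_+})\ge\operatorname{Var}\langle d',g\rangle-C\eta^{L/C},$$
where $d'\ne0$ is the restriction of $d$ to $(s_-,s_+)$. ∎

**Proposition 11.** Assume $\liminf\kappa\lambda/\log(nT)>1$. Suppose a procedure returns w.h.p. a rough history for any fixed set of at least $n/2$ nodes, using only the edges inside that set. Then a bounded number of calls and polynomial further work give exact recovery. If the rough histories approximate $X$ itself, the output is $X$ w.h.p.

*Proof.* Fix a small $\alpha>0$ and split the nodes into $\lceil1/\alpha\rceil$ nearly equal blocks. We explain how to label a block $U$, with complement $R$. Put $n'=|R|$ and $\lambda'=\lambda n'/n$, and let $G$ refer to the subnetwork on $R$.

Compute a rough history $(\hat c^t)$ on $R$. Condition on it and on the labels and edges in $R$, on the event that it is valid and Lemma 7 holds. We may assume that it approximates $X_R$. Indeed, negation and reversal preserve $\Sigma$, equation (2) and Lemma 6(i), which are all that we use about the nodes of $U$.

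*Linear statistics.* Let $h_t$ be $G\hat c^t$ with its entries clipped to $[-\mu-1,\mu+1]$. The entries of $X_R\Sigma^{-1}e_t$ are at most $\mu$ in absolute value. By Lemma 7(b),
$$\|h_t-X_R\Sigma^{-1}e_t\|\le\|G\hat c^t-X_R\Sigma^{-1}e_t\|\le C\sqrt{n/\lambda}.\tag{4}$$
Both $h_t-G\hat c^t$ and $\hat c^t-c_R^t$ have norm at most $C\sqrt{n/\lambda}$ and support of size at most $Cn/\lambda$. By Lemma 7(a), their images under $X_R^\top/n'$ have norm $o(\lambda^{-1/2})$. Write
$$X_R^\top h_t=X_R^\top GX_Re_t+X_R^\top G(\hat c^t-c_R^t)+X_R^\top(h_t-G\hat c^t).$$
Apply Lemma 7(c) to the first term and Lemma 7(b) to the second. Uniformly in $t$, we obtain
$$X_R^\top h_t/n'=e_t+r_t,\qquad\|r_t\|=o(\lambda^{-1/2}).$$
For $i\in U$, compute
$$z(t)=\frac1{n'}\sum_{j\in R}Y_{ij}h_t(j)=c_i^t+\langle r_t,x_i\rangle+\frac1{n'}\sum_{j\in R}W_{ij}h_t(j).$$

*Decoding.* To estimate $c_i^t$, minimize $(z_I-y)^\top\Gamma(z_I-y)$ over $y\in\{\pm1\}^I$, with $L$ as in Lemma 10, and report $y_t$. An error implies that
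$$d^\top\Gamma(z-x_i)_I\ge D:=d^\top\Gamma d$$
for some $d\in\{0,\pm1\}^I$ with $d_t\ne0$. Fix such a $d$.

The terms $\langle r_s,x_i\rangle$ contribute a linear form in $x_i$ of norm $o(\lambda^{-1/2})$. By Lemma 6(i), it exceeds $\alpha D$ with probability at most $e^{-\lambda}$ for large $n$.

The remaining contribution is $\frac1{n'}\sum_jW_{ij}h(j)$, where $h=\sum_{s\in I}(\Gamma d)_sh_s$. We have $\|h\|_\infty\le C$, and (4) gives $\|h\|^2/n'=D+o(1)$. Moreover, for every value of $x_i$,
$$\frac1{n'T}\sum_{j\in R}|\langle x_i,x_j\rangle|\le\frac{\|X_R\|}{\sqrt{n'T}}=o(1).$$
By (2), given $x_i$, this contribution has variance $(D+o(1))/(2\lambda')$, and its independent summands are bounded by $C/(\lambda T)$. By Bernstein's inequality, it exceeds $(1-\alpha)D$ with probability at most
$$\exp\big(-(1-o(1))(1-\alpha)^2D\lambda'\big)\le\exp\big(-(1-o(1))(1-\alpha)^4\kappa\lambda\big).$$
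For small $\alpha$, a union bound over the at most $3^{2L+1}nT$ choices of $(d,i,t)$ shows that w.h.p. there is no error.

*Alignment.* Each block is now recovered exactly, in the orientation of its own rough history. Any two complements share at least $n/4$ nodes. On these nodes, any two of $c^1,-c^1,c^T,-c^T$ differ in at least a third of their entries w.h.p. Comparing the first and last columns of the rough histories therefore puts all blocks in one orientation. ∎

*Proof of Theorems 3(i) and 4.* By Propositions 8 and 11, it suffices to find a seed on each subnetwork. For Theorem 3(i), search all pairs of sign vectors for one that passes the test. For Theorem 4(i), use Proposition 9(i), which also gives the true orientation. For Theorem 4(ii), take the list of Proposition 12 below, clean its members, and test all pairs. ∎

## V. BALANCED COMMUNITIES

When $\beta=0$, the row sums of $\hat P$ no longer reveal a partition. We prove the following substitute.

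**Proposition 12.** Let $\beta=0$, $\lambda\ge(\log n)/C$ and $T\le Cn^{2/3-\gamma}$. In randomized polynomial time, one can compute a list of vectors that w.h.p. contains both members of a seed.

A spectral embedding gives noisy trajectories in an unknown orthonormal basis. By Lemma 6(ii), the quadratic forms that are constant on trajectories are exactly the diagonal ones, and these reveal the basis. Searching all quadratic forms would take about $T^2$ nodes. However, slowly varying diagonal matrices nearly commute with $\Sigma$, so they lie near a computable space of dimension $O(T^{3/2})$. We search that space to isolate about $\sqrt T$ consecutive times, and then search again within those times.

Fix a small constant $\delta$, to be chosen last. In this section, $C$ does not depend on $\delta$, while $C_\delta$ and the $o(1)$ terms may. Write $\xi\prec\zeta$ if, for all $\alpha,D>0$, we have $\Pr(\xi>n^\alpha\zeta)\le n^{-D}$ for large $n$.

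We use two inequalities from [Tropp, 2015, Theorems 6.1.1 and 4.1.1].

- *Matrix Bernstein.* Let $Z_k$ be independent centered $d\times d$ matrices with $\|Z_k\|\le K$. Let $v$ bound the norms of $\sum\mathbb EZ_kZ_k^\top$ and $\sum\mathbb EZ_k^\top Z_k$. Then $\Pr(\|\sum Z_k\|\ge s)\le2d\exp(-s^2/(2v+2Ks/3))$.
- *Gaussian series.* A centered Gaussian symmetric $d\times d$ matrix $Z$ satisfies $\mathbb E\|Z\|\le(2\|\mathbb EZ^2\|\log 2d)^{1/2}$.

When a summand is bounded only in the sense of $\prec$, we first truncate it. All summands below have polynomially bounded second moments, so truncation changes their means by less than any power of $1/n$.

### A. Embedding the nodes

Set aside disjoint groups $U_1,\dots,U_6$ of $m=2\lfloor\delta^2n\rfloor$ nodes each, and put $\lambda_m=\lambda m/n\to\infty$.

For $a\le3$, form $V\Lambda^{-1/2}$ for the subnetwork on $U_a$. Obtain $H_a$ by zeroing its rows of norm greater than $T/m$. Before zeroing, the matrix has squared norm at most $C/m$ and squared Frobenius norm at most $CT/m$. So at most $Cm/T$ rows are zeroed. By Lemma 7(a) and (c), w.h.p. all singular values of
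$$M_a=H_a^\top X_{U_a}$$
are $1+o(1)$. Condition on the labels of these three groups and the edges inside each, on this event and that of Lemma 7.

For a node $i$ outside the three groups, define
$$z_{ai}=H_a^\top Y_{U_a,i}=M_ax_i+\xi_{ai}.$$
These vectors are i.i.d. across $i$. Given $x_i$, the three noise vectors $\xi_{ai}$ are independent and centered, with covariances of norm at most $C/\lambda_m$. We abbreviate $z_i=z_{1i}$ and $M=M_1$.

**Lemma 13.**

i. For unit vectors $u$, $\Pr(|\langle u,z_{ai}\rangle|>s)\le2e^{-s/C}$.

ii. Uniformly over symmetric $Q$, $\operatorname{Var}(z_i^\top Qz_i-x_i^\top M^\top QMx_i)=o(\|Q\|_F^2)$.

*Proof.* By (2), the conditional variance of $\langle u,\xi_{ai}\rangle$ and the sizes of its independent summands are at most $C/\lambda_m$. Bernstein's inequality and Lemma 6(i) give (i).

For (ii), let $\|Q\|_F=1$ and $\xi=\xi_{1i}$. The cross term $\xi^\top QMx_i$ has second moment at most $C/\lambda_m$. The other term is
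$$\xi^\top Q\xi=\sum_{j,k}K_{jk}W_{ij}W_{ik},\qquad K=H_1QH_1^\top.$$
Here $\|K\|_F^2\le C/m^2$ and $\sum_jK_{jj}^2\le(T/m)^2\|H_1Q\|_F^2\le CT^2/m^3$.

Given $x_i$, each $W_{ij}$ has variance at most $m/\lambda_m$ and fourth cumulant at most $Cm^3/(\lambda_m^3T^2)$ in absolute value. The conditional variance of $\xi^\top Q\xi$ is therefore at most $C\lambda_m^{-2}+C\lambda_m^{-3}$. By (2), its conditional mean is a constant plus
$$\frac{m\theta}{2\lambda_mT}\Big\langle x_i,\sum_jK_{jj}x_j\Big\rangle .$$
This has variance at most $Cm^3(\lambda_mT)^{-2}\sum_jK_{jj}^2\le C\lambda_m^{-2}$. ∎

### B. Estimating the temporal covariance

We need to resolve the spectrum of $\Sigma$ at scale $T^{-1/2}$. An operator norm error of $\sqrt{T/n}$ is too large for this once $T>\sqrt n$, so we track the shape of the error as well.

Call a random $T\times T$ matrix $N$ *diffuse* if, uniformly over deterministic $T\times T$ matrices $A,B$,
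$$\|ANB\|\prec\frac{\|A\|\|B\|_F+\|A\|_F\|B\|}{\sqrt n}+\|A\|\|B\|\frac Tn .$$
Diffuse matrices are closed under sums, transposes and multiplication by bounded deterministic matrices. They satisfy $\|N\|\prec\sqrt{T/n}$, and every matrix with $\|N\|\prec T/n$ is diffuse. In particular, products of diffuse matrices are diffuse.

Expanding to first order gives two further rules. If $B$ is deterministic with $\|B^{-1}\|\le C$, then $(B+N)^{-1}-B^{-1}$ is diffuse. If $N$ is symmetric, then $(I+N)^{-1/2}-I$ is diffuse.

**Lemma 14.** From the edges among $U_1,\dots,U_4$, one can compute a symmetric matrix $\hat\Sigma=O(\Sigma+N)O^\top$. Here $N$ is diffuse, $O$ is orthogonal, and $\|O-M\|=o(1)$ w.h.p.

*Proof.* For distinct $a,b\le3$, let
$$K_{ab}=H_a^\top Y_{U_aU_b}H_b,\qquad K=\frac1m\sum_{i\in U_4}z_{1i}z_{2i}^\top .$$
Their means are $M_aM_b^\top$ and $M_1\Sigma M_2^\top$. We check that the deviations from these means are diffuse.

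By (2) and the row bounds on $H_a,H_b$, the independent summands of $A(K_{ab}-M_aM_b^\top)B$ have norm at most $C\|A\|\|B\|T/m$. Their variance parameter is at most
$$C(\|A\|^2\|B\|_F^2+\|A\|_F^2\|B\|^2)/m.$$
Lemma 13(i) gives $\|Az_{ai}\|\prec\|A\|_F\le\sqrt T\|A\|$ and $\|\mathbb Ez_{ai}z_{ai}^\top\|\le C$. So the same two bounds hold for $K$, in the sense of $\prec$. Matrix Bernstein shows that both deviations are diffuse.

Let $K_0$ and $K_1$ be the symmetric parts of $K_{12}K_{32}^{-1}K_{31}$ and $KK_{32}^{-1}K_{31}$. By the rules above,
$$K_0=M(I+N_0)M^\top,\qquad K_1=M(\Sigma+N_1)M^\top,$$
with $N_0,N_1$ symmetric and diffuse. Put
$$\hat\Sigma=K_0^{-1/2}K_1K_0^{-1/2},\qquad O=K_0^{-1/2}M(I+N_0)^{1/2}.$$
Then $OO^\top=I$, and $O=M+o(1)$ because $K_0=I+o(1)$. Finally,
$$O^\top\hat\Sigma O=(I+N_0)^{-1/2}(\Sigma+N_1)(I+N_0)^{-1/2},$$
which is $\Sigma$ plus a diffuse matrix. ∎

All later steps commute with orthogonal changes of coordinates, and $O$ depends only on the first four groups. For the analysis we may therefore rotate by $O^\top$ and assume
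$$\hat\Sigma=\Sigma+N,\qquad M=I+o(1).$$

### C. A small space of quadratic forms

By (1), $(1-\eta^2)\Sigma^{-1}$ is a rank-two perturbation of a tridiagonal Toeplitz matrix with eigenvalues $1+\eta^2-2\eta\cos(j\pi/(T+1))$. Interlacing gives two facts for large $T$.

- There is a continuous $\chi:\mathbb R\to[0,1]$, depending only on $\delta$ and $\epsilon$ and compactly supported in $(1/\mu,\mu)$, such that $\operatorname{tr}(I-\chi(\Sigma))\le\delta^3T$.
- In a fixed neighborhood of $\operatorname{supp}\chi$, an interval of length $s$ contains at most $C_\delta(Ts+1)$ eigenvalues of $\Sigma$.

Also by (1), a unit eigenvector with eigenvalue in $\operatorname{supp}\chi$ has the form $\psi(t)=A\cos(\omega t+\omega')$, with $\sin\omega\ge1/C_\delta$. Summing squares gives $1=A^2(T/2+O(1/\sin\omega))$. Hence
$$\psi(t)^2\le C_\delta/T.\tag{5}$$

Let $\ell=\lceil\sqrt T\rceil$ and $w=1/(\delta^2\ell)$, and define
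$$\phi(a,b)=\big(1-(a-b)^2/w^2\big)_+\,\chi(a)\chi(b).$$
For a symmetric matrix with spectral decomposition $A=\sum_ja_ju_ju_j^\top$, define an operator on matrices by
$$\Phi_A(Q)=\sum_{j,k}\phi(a_j,a_k)\,u_ju_j^\top Q\,u_ku_k^\top .$$
It is self-adjoint, with spectrum in $[0,1]$. Taking $A=\hat\Sigma$, let $\mathcal Q$ be the span of the matrices $u_ju_k^\top+u_ku_j^\top$ with $\phi(a_j,a_k)\ge1/2$.

Fix $\lfloor T/\ell\rfloor$ disjoint intervals $J\subseteq[T]$ of length $\ell$, and let $P_J$ be their coordinate projectors. Call a space of matrices *nearly diagonal* if $\|Q^\circ\|_F\le\|Q\|_F/10$ for all its members.

**Lemma 15.** The following hold w.h.p.

a. $\dim\mathcal Q\le C_\delta T^{3/2}$.

b. At least half of the intervals satisfy $\operatorname{dist}(P_J,\mathcal Q)\le C\delta\sqrt\ell$.

c. Every nearly diagonal subspace of $\mathcal Q$ has dimension at most $C_\delta T/\ell$.

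*Proof.* We first show that
$$\|\Phi_{\hat\Sigma}-\Phi_\Sigma\|=o(1).\tag{6}$$
For $b\in\operatorname{supp}\chi$, let $R_b=(\Sigma-b-\mathrm iw)^{-1}$ and $A_b=|R_b|^{1/2}$. Then $\|A_b\|^2\le1/w$, and the eigenvalue count gives $\|A_b\|_F^2\le C_\delta T\log T$. Since $N$ is diffuse,
$$\|A_bNA_b\|\prec\sqrt{T/(nw)}+T/(nw)\le Cn^{-3\gamma/4}.$$
We can write $R_b=A_bEA_b$ with $E$ unitary. The Neumann series then gives
$$w\,\|(\hat\Sigma-b-\mathrm iw)^{-1}-R_b\|\le2\|A_bNA_b\|=o(1).$$
The left side is $(2/w)$-Lipschitz in $b$, so a union bound over a grid of mesh $n^{-2}$ makes the estimate uniform. Thus
$$\sup_{b\in\operatorname{supp}\chi}\big\|f((\hat\Sigma-b)/w)-f((\Sigma-b)/w)\big\|=o(1)$$
for $f(y)=(y\pm\mathrm i)^{-1}$. By Stone–Weierstrass, the same holds for each fixed continuous $f$ vanishing at infinity. Also $\chi(\hat\Sigma)=\chi(\Sigma)+o(1)$, because $\|N\|=o(1)$. Hence
$$\sup_{b\in\mathbb R}\|\phi(\hat\Sigma,b)-\phi(\Sigma,b)\|=o(1).$$
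In the eigenbasis of $\hat\Sigma$, we have $\Phi_{\hat\Sigma}(Q)=\sum_k\phi(\hat\Sigma,a_k)Qu_ku_k^\top$. Terms with different $k$ are orthogonal. Replacing $\phi(\hat\Sigma,a_k)$ by $\phi(\Sigma,a_k)$ therefore changes the sum by $o(\|Q\|_F)$. Making the same replacement on the right of $Q$ proves (6).

(a) By (6), $\langle Q,\Phi_\Sigma Q\rangle\ge(1/2-o(1))\|Q\|_F^2$ on $\mathcal Q$. Hence $\dim\mathcal Q\le4\operatorname{tr}\Phi_\Sigma$. The eigenvalue count gives $\operatorname{tr}\Phi_\Sigma\le C_\delta T(Tw+1)\le C_\delta T^{3/2}$.

(b) By Markov's inequality, at least half of the intervals satisfy $\operatorname{tr}(P_J(I-\chi(\Sigma)))\le\delta^2\ell$. For such a $J$, let $D$ be the diagonal matrix obtained from $P_J$ by inserting linear ramps of length $\lceil\delta^2\ell\rceil$ inside both ends. Then $\|D-P_J\|_F\le2\delta\sqrt\ell$, and
$$\|D\Sigma-\Sigma D\|_F^2=\sum_{s,t}\eta^{2|s-t|}(D_{ss}-D_{tt})^2\le\frac C{\delta^2\ell}.$$
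Since $1-\phi(a,b)\le(a-b)^2/w^2+(1-\chi(a))+(1-\chi(b))$,
$$\langle D,(1-\Phi_\Sigma)D\rangle\le\frac C{\delta^2\ell w^2}+2\delta^2\ell\le C\delta^2\ell .$$
Now use (6) and $\operatorname{dist}(D,\mathcal Q)^2\le2\langle D,(1-\Phi_{\hat\Sigma})D\rangle$.

(c) On a nearly diagonal subspace, the map $Q\mapsto D=Q-Q^\circ$ is injective. Moreover,
$$\|\Phi_\Sigma^{1/2}D\|_F\ge\big(2^{-1/2}-o(1)-\tfrac1{10}\big)\|Q\|_F\ge\tfrac12\|D\|_F .$$
The dimension is thus at most $4\sum_t\langle e_te_t^\top,\Phi_\Sigma(e_te_t^\top)\rangle$. By (5), this is at most $C_\delta T^{-1}\operatorname{tr}\Phi_\Sigma\le C_\delta T/\ell$. ∎

### D. Extracting two consecutive partitions

**Lemma 16.** Let $\mathcal R$ be spanned by some of the matrices $u_ju_k^\top+u_ku_j^\top$, for orthonormal vectors $u_j$. Suppose $\dim\mathcal R\le C_\delta T^{3/2}$. Using a fresh group of $m$ nodes, one can compute a nearly diagonal subspace $\mathcal N\subseteq\mathcal R$ such that, for every diagonal $D$,
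$$\operatorname{dist}(D,\mathcal N)\le C\operatorname{dist}(D,\mathcal R)+o(\|D\|_F).$$
The failure probability is smaller than any power of $1/n$.

*Proof.* Split the group into $m/2$ pairs $(i,i')$. On $\mathcal R$, define the quadratic form
$$\mathcal V(Q)=\frac1m\sum_{(i,i')}\langle Q,z_iz_i^\top-z_{i'}z_{i'}^\top\rangle^2 .$$
Its mean is $\operatorname{Var}(z_i^\top Qz_i)$. By Lemmas 6(ii) and 13(ii) and $M=I+o(1)$, this equals $\operatorname{Var}(x^\top Qx)+o(\|Q\|_F^2)$. In particular, it is at most $C\|Q\|_F^2$.

By Lemma 13(i), the projection of $z_iz_i^\top$ onto $\mathcal R$ has squared norm $\prec\dim\mathcal R$. Matrix Bernstein shows that $\mathcal V$ differs from its mean by $\prec\sqrt{\dim\mathcal R/n}$ in operator norm. So, uniformly on $\mathcal R$,
$$\nu\|Q^\circ\|_F^2-o(\|Q\|_F^2)\le\mathcal V(Q)\le C\|Q^\circ\|_F^2+o(\|Q\|_F^2).$$

Let $\mathcal N$ be spanned by the eigenvectors of $\mathcal V$ with eigenvalue at most $\nu/200$. It is nearly diagonal by the left inequality. If $Q$ is the projection of $D$ onto $\mathcal R$, then $\|Q^\circ\|_F\le\operatorname{dist}(D,\mathcal R)$ and $\operatorname{dist}(Q,\mathcal N)^2\le200\,\mathcal V(Q)/\nu$. The right inequality finishes the proof. ∎

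**Lemma 17.** Fix $L\ge1$ and $\alpha\in(0,1/10)$. Let $P_1,\dots,P_k$ be mutually orthogonal projectors of rank $r$ in $\mathbb R^T$. Let $\mathcal N$ be a space of symmetric matrices with $\dim\mathcal N\le Lk$ and $\operatorname{dist}(P_a,\mathcal N)\le\alpha\sqrt r$ for all $a$. Given $\mathcal N$ and $r$, one can compute in time $T^{O_{L,\alpha}(1)}$ a random list of rank-$r$ projectors. W.h.p., at least $(1-\alpha)k$ of the $P_a$ are within Frobenius distance $9\alpha\sqrt r$ of the list.

*Proof.* Let $(Q_j)$ be an orthonormal basis of $\mathcal N$. Let $\Pi$ project onto the eigenvectors of $\sum_jQ_j^2$ with eigenvalue at most $L/(\alpha^3r)$. Since $\operatorname{tr}\sum_jQ_j^2\le Lk$, we have
$$\sum_a\|(I-\Pi)P_a\|_F^2\le\operatorname{tr}(I-\Pi)\le\alpha^3kr.$$
So at least $(1-\alpha)k$ indices satisfy $\|(I-\Pi)P_a\|_F\le\alpha\sqrt r$. Fix one, and let $Q$ be the projection of $P_a$ onto $\mathcal N$. Then $\|\Pi Q\Pi-P_a\|_F\le3\alpha\sqrt r$.

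One trial draws a standard Gaussian $Z\in\mathcal N$ and returns the projector $P'$ onto the top $r$ eigenvectors of $\Pi Z\Pi$. Write $Z=gQ/\|Q\|_F+Z'$, with $g$ standard normal and independent of $Z'$. We have $\mathbb E(\Pi Z'\Pi)^2\preceq\Pi(\sum_jQ_j^2)\Pi$. By the Gaussian series bound, with probability at least $1/2$,
$$\|\Pi Z'\Pi\|\le\big(8L\log(2T)/(\alpha^3r)\big)^{1/2}.$$
Independently, $g\ge(8L\log(2T)/\alpha^5)^{1/2}$ with probability $T^{-O_{L,\alpha}(1)}$.

On both events, $\Pi Z\Pi$ is a positive multiple of $P_a+E_1+E_2$, where $\|E_1\|_F\le3\alpha\sqrt r$ and $\|E_2\|\le\alpha$. Among rank-$r$ projectors, $P'$ maximizes the inner product with this matrix. Therefore
$$\tfrac12\|P'-P_a\|_F^2\le\langle P'-P_a,E_1+E_2\rangle\le(3+\sqrt2)\alpha\sqrt r\,\|P'-P_a\|_F .$$
Polynomially many trials make the failure probability at most $e^{-T}$ for each such index. ∎

*Proof of Proposition 12.* Apply Lemma 16 to $\mathcal Q$, using the group $U_5$. By Lemma 15, the resulting space has dimension at most $C_\delta T/\ell$ and is within $C\delta\sqrt\ell$ of at least half of the $P_J$. Lemma 17 with $r=\ell$ gives a list containing a projector $P'$ with $\|P'-P_J\|_F\le C\delta\sqrt\ell$ for some interval $J$.

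For every $P'$ in this list, apply Lemma 16 with the group $U_6$ to the space of symmetric $Q$ with $Q=P'QP'$. This space has dimension at most $\ell^2$. The output $\mathcal N'$ is nearly diagonal, so summing over an orthonormal basis gives
$$0.99\dim\mathcal N'\le\sum_t\|P'e_te_t^\top P'\|_F^2\le\operatorname{tr}P'=\ell .$$
For the projector close to $P_J$, at least $90\%$ of the times $t\in J$ satisfy $\|e_t-P'e_t\|\le C\delta$. For these times, $\operatorname{dist}(e_te_t^\top,\mathcal N')\le C\delta$.

Apply Lemma 17 to each $\mathcal N'$ with $r=1$ and $L=2$, and collect both unit vectors of every resulting line. The collection contains a vector within $C\delta$ of $e_t$ for at least $80\%$ of the times in $J$. Two of these times are consecutive.

For each collected vector $a$, put $v_i=\operatorname{sign}\langle a,z_i\rangle$ outside the six groups and $v_i=1$ inside them. If $\|a-e_t\|\le C\delta$, then independently for each outside node,
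$$\Pr(v_i\ne c_i^t)\le\mathbb E(\langle a,z_i\rangle-c_i^t)^2\le C\delta^2 .$$
The groups contain at most $12\delta^2n$ nodes. Hence $\|v-c^t\|_n\le C\delta$ w.h.p. for both consecutive times. Choose $\delta$ small enough that this is at most $\delta_0$ and that Lemma 17 applies in both uses. ∎

## VI. THE LOWER BOUND

Below the threshold, we find polynomially many histories that are almost as likely as the true one. If two nodes agree at $k$ times, their entry of $S$ has law
$$f_k=\mathrm{Bin}(k,p)*\mathrm{Bin}(T-k,q).$$
For two laws, write $\rho(f,g)=\sum\sqrt{fg}$ and $h^2(f,g)=\sum(\sqrt f-\sqrt g)^2=2-2\rho(f,g)$.

**Lemma 18.** Uniformly for $|k-T/2|\le T^{3/4}$ and $|j|\le4$,
$$h^2(f_k,f_{k+j})=(2+o(1))\frac{j^2\lambda}n,\qquad\sum\big|f_k^{1/3}-f_{k+j}^{1/3}\big|^3=o\Big(\frac\lambda n\Big).$$
For all admissible $k$ and $|j|\le2$, we have $h^2(f_k,f_{k+j})\le CT\lambda/n$ and $\rho(f_k,f_{k+j})\ge1/C$.

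*Proof.* The last sentence follows by data processing, since the two laws are sums of independent coins of which at most two differ.

For the rest, let $B\sim f_k$. Let $u,v$ be its two centered binomial parts, with variances $v_p,v_q$, and put $\sigma^2=v_p+v_q$. Then
$$\Delta^2/\sigma^2=(8+o(1))\lambda/n,\qquad \sigma^2\le Cv_p,\qquad v_p\ge Tp/C.$$
Changing one $p$-coin to a $q$-coin and using exchangeability gives
$$R:=\frac{f_{k-1}(B)}{f_k(B)}-1=-\frac\Delta{v_p}\,\mathbb E[u\mid B].$$

For a $p$-coin $b$ and a $q$-coin $b'$, swapping their values leaves $B$ unchanged. Hence
$$q(1-p)\,\mathbb E[b(1-b')\mid B]=p(1-q)\,\mathbb E[b'(1-b)\mid B].$$
Summing over all such pairs and centering gives $\mathbb E[v_qu-v_pv+\Delta uv\mid B]=0$. Since $u+v$ is a function of $B$,
$$R=-\frac\Delta{\sigma^2}(u+v)+\frac{\Delta^2}{v_p\sigma^2}\,\mathbb E[uv\mid B].$$
Thus $(\mathbb ER^2)^{1/2}\le(\Delta/\sigma)(1+\Delta/\sqrt{v_p})=(1+o(1))\Delta/\sigma$. The first formula for $R$ and Rosenthal's inequality give
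$$\mathbb E|R|^3\le C\Delta^3(v_p^{-3/2}+v_p^{-2})=o(\lambda/n).$$
Now use $(\sqrt{1+R}-1)^2\le R^2/4+C|R|^3$ and $|(1+R)^{1/3}-1|\le|R|$. These prove both upper bounds for one step. The triangle inequalities in $\ell_2$ and $\ell_3$ extend them to $j$ steps.

For the lower bound on $h^2$, take $s=j\Delta/(2\sigma^2)=O(1/T)$. Cauchy–Schwarz and the usual bound on Bernoulli moment generating functions give
$$\rho(f_k,f_{k+j})^2\le\mathbb E_{f_k}e^{sB}\;\mathbb E_{f_{k+j}}e^{-sB}\le e^{-sj\Delta+(1+o(1))s^2\sigma^2}=e^{-(2+o(1))j^2\lambda/n}.$$
Since $\lambda/n\le C/T\to0$, the claim follows. ∎

*Proof of Theorem 3(ii).* If $T>n$, then $\lambda\le C$ by (2). So for some $\alpha\in(0,1)$ and all large $n$,
$$\kappa\lambda\le(1-\alpha)\log(n\min\{n,T\}).$$
In particular, $\lambda=O(\log n)$. Put
$$m=\lceil e^{\kappa\lambda}n^{-1+\alpha/2}\rceil\le2\min\{n,T\}^{1-\alpha},$$
and fix a set $U$ of $\lceil n/\log^2n\rceil$ nodes.

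*Alternative trajectories.* Take a grid in $[2,T-2]$ with spacing $\lceil T^{\alpha/2}\rceil$. A node $i\in U$ switches between $t$ and $t+1$ independently with probability $\epsilon$ at each grid time $t$. So w.h.p. it has at least $m$ such times. Call the first $m$ of them $t_1,\dots,t_m$.

The $r$-th alternative flips $c_i^{t_r}$ if $\epsilon\ge1/4$. It flips both $c_i^{t_r}$ and $c_i^{t_r+1}$ if $\epsilon<1/4$. Write it as $x_i+2d_r$. It changes the number of agreements with node $j$ by $\langle d_r,x_j\rangle$. For $r\ne s$,
$$d_r^\top\Sigma d_r=\kappa,\qquad(d_r-d_s)^\top\Sigma(d_r-d_s)=2\kappa+o(1).$$

Call $j\ne i$ *atypical* if $|\langle x_i,x_j\rangle|>T^{3/4}$. Call $i$ *good* if the following three conditions hold:

- The $m$ times exist.
- At most a fraction $T^{-2}$ of $U$, and of $U^c$, is atypical.
- For every $d$ of the form $d_r$ or $d_r-d_s$, we have $|n^{-1}\sum_{j\notin U}\langle d,x_j\rangle^2-d^\top\Sigma d|\le1/\log n$.

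By Lemma 6(i) and the Markov and Hoeffding inequalities, each $i$ is good w.h.p. Hence w.h.p. at least half of $U$ is good. Condition on such an $X$.

*One good node.* Let $\mathbb P_0$ and $\mathbb P_r$ be the laws of $(S_{ij})_{j\notin U}$ under the truth and under the $r$-th alternative. By Lemma 18, the atypical nodes contribute only $O(\lambda/T)$ to the sum of the squared Hellinger distances. Therefore
$$\rho(\mathbb P_0,\mathbb P_r)\ge e^{-\kappa\lambda}n^{-o(1)},\qquad\rho(\mathbb P_r,\mathbb P_s)\le e^{-2\kappa\lambda}n^{o(1)}\quad(r\ne s).$$

Let $Z_r=\log(\mathbb P_r/\mathbb P_0)$, and let $\mathbb P_*$ be the product law proportional to $\sqrt{\mathbb P_0\mathbb P_r}$. For $a,b\ge0$, with the logarithmic terms extended by continuity,
$$\sqrt{ab}\,\log^2(b/a)\le4(\sqrt a-\sqrt b)^2,$$
$$\big|\sqrt{ab}\,\log(b/a)-(b-a)\big|\le C|a^{1/3}-b^{1/3}|^3\le C(\sqrt a-\sqrt b)^2 .$$
Sum these inequalities over the values of each entry $S_{ij}$, noting that the terms $b-a$ sum to zero. By Lemma 18, $Z_r$ has mean $o(\log n)$ and variance $O(\log n)$ under $\mathbb P_*$.

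So there is a deterministic $\omega=o(\log n)$ with $\mathbb P_*(|Z_r|\le\omega)\ge1/2$. Let $E_r=\{Z_r\ge-\omega\}$. A change of measure and Markov's inequality give
$$\mathbb P_0(E_r)\ge\tfrac12e^{-\omega/2}\rho(\mathbb P_0,\mathbb P_r),\qquad\mathbb P_0(E_r\cap E_s)\le e^\omega\rho(\mathbb P_r,\mathbb P_s).$$
We have $(m-1)e^{-\kappa\lambda}\le n^{-1+\alpha/2}\le me^{-\kappa\lambda}$. Bonferroni's inequality therefore yields
$$\mathbb P_0\Big(\bigcup_rE_r\Big)\ge n^{-1+\alpha/2-o(1)}.$$

*Many nodes.* These unions are independent across good nodes, so w.h.p. at least $n^{\alpha/3}$ of them occur. Choose one successful alternative for each such node.

The entries of $S$ inside $U$ have not been used, and they are independent of these choices. Each alternative changes their joint law by squared Hellinger distance at most $C|U|\lambda/n=o(1)$. Its likelihood ratio on these entries is thus at least $1/2$ with probability $1-o(1)$. So w.h.p. there are at least $n^{\alpha/3}/2$ distinct histories whose likelihood is at least $n^{-o(1)}$ times that of $X$.

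Each of them differs from $X$ in at most two labels, and in neither the first nor the last column. The prior probability of its equivalence class is therefore at least $1/C$ times that of the class $[X]$. A class has at most four members, and the likelihood is constant on classes. Hence w.h.p. the posterior probability $\pi([X]\mid S)$ is at most $n^{-\alpha/4}$. For any estimator $\hat X$,
$$\Pr([\hat X]=[X])\le\Pr\big(\pi([X]\mid S)>n^{-\alpha/4}\big)+n^{-\alpha/4}\to0 .\qquad∎$$

## VII. CONCLUSION AND FUTURE DIRECTIONS

For two communities with a fixed symmetric switching probability, we found the exact point at which a summation network stops determining the history that produced it. Above that point, the projector $VV^\top$ corrects errors within a partition, and the inverse of the network moves from each partition to the next.

One computational case remains open. For balanced communities and $T$ between about $n^{2/3}$ and $n/\log n$, we find a seed only by exhaustive search, and we prove no hardness result. The exponent $2/3$ arises from two requirements of our method: the spectral resolution $w$ must exceed $T/n$, and the search dimension $T^2w$ must stay below $n$.

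Our results also leave out unknown parameters, more than two communities, and switching probabilities that tend to zero. In the last regime $\Sigma$ becomes ill-conditioned, and the estimates of Section IV no longer apply as stated.

## REFERENCES

[Abbe and Sandon, 2015] Abbe, E. and Sandon, C. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

[Anandkumar et al., 2012] Anandkumar, A., Hsu, D., and Kakade, S. M. A method of moments for mixture models and hidden Markov models. *COLT*.

[Auddy and Yuan, 2023] Auddy, A. and Yuan, M. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[Bandeira and van Handel, 2016] Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44.

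[Barbier et al., 2024] Barbier, J., Ko, J., and Rahman, A. A. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189, revised 2026.

[Forney, 1972] Forney, G. D. Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. *IEEE Transactions on Information Theory*, 18.

[Friedgut et al., 2002] Friedgut, E., Kalai, G., and Naor, A. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29.

[Ghasemian et al., 2016] Ghasemian, A., Zhang, P., Clauset, A., Moore, C., and Peel, L. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X*, 6.

[Han et al., 2015] Han, Q., Xu, K., and Airoldi, E. Consistent estimation of dynamic and multi-layer block models. *ICML*.

[Kueng and Tropp, 2021] Kueng, R. and Tropp, J. A. Binary component decomposition part I: the positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 3. arXiv:1907.13603.

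[Matias and Miele, 2017] Matias, C. and Miele, V. Statistical clustering of temporal networks through a dynamic stochastic block model. *Journal of the Royal Statistical Society B*, 79.

[Odlyzko, 1988] Odlyzko, A. M. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A*, 47.

[Personnaz et al., 1985] Personnaz, L., Guyon, I., and Dreyfus, G. Information storage and retrieval in spin-glass like neural networks. *Journal de Physique Lettres*, 46.

[Schramm and Steurer, 2017] Schramm, T. and Steurer, D. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.

[Taylor et al., 2016] Taylor, D., Shai, S., Stanley, N., and Mucha, P. J. Enhanced detectability of community structure in multilayer networks through layer aggregation. *Physical Review Letters*, 116.

[Tropp, 2015] Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

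[Vallès-Català et al., 2016] Vallès-Català, T., Massucci, F. A., Guimerà, R., and Sales-Pardo, M. Multilayer stochastic block models reveal the multilayer structure of complex networks. *Physical Review X*, 6.

[van der Veen and Paulraj, 1996] van der Veen, A.-J. and Paulraj, A. An analytical constant modulus algorithm. *IEEE Transactions on Signal Processing*, 44.

[Vershynin, 2012] Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

[Wang and Zhang] Wang, Y. and Zhang, D. Community detection in multilayer graphs using spectral methods and core-finding. EECS 598 final report, University of Michigan.

[Yang et al., 2011] Yang, T., Chi, Y., Zhu, S., Gong, Y., and Jin, R. Detecting communities and their evolutions in dynamic social networks: a Bayesian approach. *Machine Learning*, 82.
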